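# The Price of Finitely Many Re-optimizations in Rare Event Simulation for Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance sampling method of Vanden-Eijnden and Weare solves an optimal control problem at every point of every sample path. We determine what is lost when only $N$ problems are solved per path, at prescribed times, and the control is held in between. The loss is the exponential growth rate of the relative second moment. For coefficients bounded in $C^2$ and a Lipschitz, semiconcave terminal cost, the loss is $O(N^{-1/2})$ on a uniform grid, whatever the discontinuities of the feedback. This order cannot be improved. For Brownian motion on $[0,T]$ and concave $K$-Lipschitz costs in dimension at least $N$, we find the worst case exactly on every grid. The best grid gives $(1+o(1))K^2T\sqrt{2/N}$. For the same class of costs on a uniform grid, the worst case is $4K^2T/N$ on the line, but has order $N^{-1/2}$ already in the plane. For piecewise affine costs in this class whose best piece wins by a small margin $\eta$, the number of equally spaced solves that guarantees vanishing relative error has order $(K^2T/\eta)^2$.

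## 1 Introduction

An expectation dominated by rare trajectories of a diffusion is costly to estimate, because direct simulation almost never produces those trajectories. We consider

$$\Phi^\epsilon=\mathbf E\big[e^{-g(X^\epsilon(T))/\epsilon}\big],\qquad dX^\epsilon=b(X^\epsilon)\,ds+\sqrt\epsilon\,\sigma(X^\epsilon)\,dW,\quad X^\epsilon(0)=x_0\in\mathbb R^d, \tag{1}$$

for small $\epsilon$. Importance sampling adds a drift and reweights the samples. The classical choice solves one deterministic control problem and steers every sample along its solution. This can be worse than adding no drift [11].

Vanden-Eijnden and Weare [1] solve the control problem afresh at each point of the path, as Dupuis and Wang [6, 7] had proposed in discrete time. They prove uniform log-efficiency when the resulting feedback jumps across at most one hyperplane. From uniform log-efficiency they deduce that the relative error vanishes at starting points in a region of strong regularity.

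These theorems call for a continuum of optimizations. A computation performs some finite number $N$ of them per path. We ask how much of the two theorems survives. Since the control is held for a time of order $1/N$, one might expect to lose $O(1/N)$ in the variance exponent. We show that the worst case has order $N^{-1/2}$ in every dimension $d\ge2$, and we compute it exactly for a model class in high dimension.

Earlier analyses do not address this rate. The subsolution method [8, 9] smooths the feedback and so studies a different estimator. Dupuis and Wang [7, Corollary 3.2] show, without a rate, that the *best* piecewise constant control becomes optimal as the grid is refined. That control solves a discrete game and is not the one obtained by re-optimization. The error expansions in [10, 15] require a smooth value function. Leach, Lin and Morzfeld [13] study a sampler that re-optimizes at each time step, by formal expansions under a smoothness assumption. Bezemek and Heldman [2] describe the effect of a nonsmooth value function on the error as an open problem.

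Our tools are related to several from optimization. Comparing an iterate with its predecessors is a device from the analysis of the last iterate of the subgradient method [14, 17]. The triangular example in Section 5.1 is modelled on examples of Harvey, Liaw, Plan and Randhawa [12] and of Zamani and Glineur [17]. The recursion $z\mapsto z+1/z$ also occurs in [17], where it produces a logarithmic factor. The weights in our exact upper bound are the line search steps of the Frank–Wolfe algorithm for the smallest enclosing ball [16].

Section 2 describes the estimator and states the results. Section 3 introduces the examples. Sections 4 and 5 prove the upper and lower bounds on the loss, and Section 6 treats vanishing error. Two assumptions are in force throughout. Ellipticity is not needed.

**Assumption 1.** *The coefficients $b$ and $\sigma$ are $C^2$ and bounded, with bounded first and second derivatives.*

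**Assumption 2.** *The function $g$ is Lipschitz, and $g(x)-C|x|^2$ is concave for some $C$.*

## 2 Discussion and statements of main results

### 2.1 Description of the method

The value function of the deterministic control problem is

$$G(t,x)=\inf_{u\in L^2([t,T])}\Big\{\frac12\int_t^T|u|^2ds+g(\varphi(T))\Big\},\qquad \dot\varphi=b(\varphi)+\sigma(\varphi)u,\quad\varphi(t)=x. \tag{2}$$

By Varadhan's lemma, $\epsilon\log\Phi^\epsilon\to-G(0,x_0)$.

Optimal controls exist and are continuous (Lemma 2). Let $v(t,x)$ be the value at time $t$ of an optimal control from $(t,x)$, with ties broken in any Borel way. Where $G$ is differentiable, $v=-\sigma^TD_xG$, which is the feedback of [1]. All our results hold for every way of breaking ties.

Fix a grid $0=t_0<\dots<t_N=T$, and write $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. We put $U(s)=v(t_k,X^\epsilon(t_k))$ on $[t_k,t_{k+1})$ and sample from the measure $Q$ given by

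$$\frac{dQ}{dP}=\exp\Big(\frac1{\sqrt\epsilon}\int_0^T\langle U,dW\rangle-\frac1{2\epsilon}\int_0^T|U|^2ds\Big). \tag{3}$$

The mean of $M$ independent samples of $e^{-g(X^\epsilon(T))/\epsilon}\,dP/dQ$ is unbiased. Its relative error is $\sqrt{(R(\epsilon)-1)/M}$, where

$$R(\epsilon)=(\Phi^\epsilon)^{-2}\,\mathbf E\Big[e^{-2g(X^\epsilon(T))/\epsilon}\,\frac{dP}{dQ}\Big]\ge1. \tag{4}$$

**Definition 1.** *The upper and lower losses are*
$$\overline\Lambda=\limsup_{\epsilon\to0}\epsilon\log R(\epsilon),\qquad\underline\Lambda=\liminf_{\epsilon\to0}\epsilon\log R(\epsilon).$$
*The estimator is log-efficient if $\overline\Lambda=0$. It has vanishing error if $R(\epsilon)\to1$.*

**Definition 2.** *The model class $\mathcal C_d(K)$ consists of the problems with $b=0$, $\sigma=I$, $x_0=0$, and $g$ concave and $K$-Lipschitz on $\mathbb R^d$.*

In the model class optimal controls are constant in time, so holding the control means following the most recent plan. An Euler scheme for the method of [1] then samples (3) exactly, and $N=1$ gives the Cramér transformation estimator discussed there.

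### 2.2 Main results

The first theorem makes no assumption on the set where $v$ is discontinuous.

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $b$, $\sigma$, $g$ and $T$, such that $\overline\Lambda\le C\sqrt h$ for every grid and every starting point.*

The square root is sharp. Given a grid, define

$$V_N=0,\qquad V_k=\max_{0\le s\le1}\big\{2h_k\,s(1+s)+(1-s^2)V_{k+1}\big\}. \tag{5}$$

**Theorem 2.** *Fix any grid with $N$ steps.*

*(a) Every problem in $\mathcal C_d(K)$, in any dimension, has $\overline\Lambda\le K^2V_0$.*

*(b) If $d\ge N$ and $\delta>0$, some problem in $\mathcal C_d(K)$ has $\underline\Lambda\ge K^2V_0-\delta$. Its cost $g$ is a minimum of $N+1$ affine functions.*

*(c) On every grid, $V_0\ge T\sqrt{2/N}$. On the uniform grid,*
$$V_0=\frac{(2+z_N)T}{N}=(1+o(1))\,T\sqrt{2/N},\qquad\text{where } z_0=1,\quad z_{n+1}=z_n+\frac1{z_n}.$$

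Thus $K^2V_0$ is the exact worst case for $d\ge N$, and no placement of the solves improves on equal spacing to leading order. The next theorem shows that high dimension matters only for the constant.

**Theorem 3.** *Let the grid be uniform.*

*(a) Every problem in $\mathcal C_1(K)$ has $\overline\Lambda\le4K^2T/N$, with equality for $g(x)=-K|x|$.*

*(b) For each $N$, some problem in $\mathcal C_2(K)$ has $\underline\Lambda\ge K^2T/(16\sqrt N)$.*

*(c) There are a constant $c>0$ and a single problem in $\mathcal C_2(K)$ for which $\underline\Lambda\ge cK^2T/(\sqrt N\log^2N)$ for all large $N$.*

Planar examples extend to every $d\ge2$ by ignoring the other coordinates. By (c), the exponent in Theorem 1 cannot be improved even for one fixed problem.

The last theorem concerns vanishing error. Suppose that $g=\min_jg_j$ for finitely many affine $K$-Lipschitz functions $g_0,g_1,\dots$, and let $G_j$ be the value function of $g_j$. We say that $g$ *has margin* $\eta>0$ if $G_j(0,0)\ge G_0(0,0)+\eta$ for all $j\ge1$. The optimal path is then unique, and $G$ is affine near it.

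**Theorem 4.** *Let the grid be uniform, and consider such piecewise affine problems in $\mathcal C_d(K)$.*

*(a) If $g$ has margin $\eta>8K^2T/\sqrt N$, the estimator has vanishing error. This holds for every $d$ and every number of pieces.*

*(b) For every large $N$ there is a problem with $d=2$ and margin $K^2T/(800\sqrt N)$ for which $\underline\Lambda>0$.*

Our lower bounds concern the re-optimization rule, not all piecewise constant controls (see Remark 1). We do not determine the best constant in a fixed dimension $d\ge2$, or the rate for a fixed $C^\infty$ cost. Costs taking the value $+\infty$ are not covered.

## 3 Illustrative examples

### 3.1 Minima of affine functions

Every cost in $\mathcal C_d(K)$ has the form $g=-\sup_jS_j(T,\cdot)$, where

$$S_j(t,x)=c_j+\langle p_j,x\rangle-\tfrac t2|p_j|^2,\qquad|p_j|\le K. \tag{6}$$

We call $S_j$ the *score* of the $j$th plane. Optimal controls are constant by Jensen's inequality, and a constant control $u$ started from $(t,x)$ costs

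$$\inf_j\big\{\tfrac{T-t}2|u-p_j|^2-S_j(t,x)\big\}. \tag{7}$$

Hence $G=-\sup_jS_j$. Say that plane $j$ *leads* at $(t,x)$ if $S_j>\sup_{i\ne j}S_i$ there. It then leads on a neighbourhood, and $v=p_j$ on that neighbourhood when $t<T$.

To bound the loss from below it is enough to exhibit one path.

**Lemma 1.** *Consider a problem in $\mathcal C_d(K)$ and points $x_0=0,x_1,\dots,x_n$, with $n\le N$. Let $\beta_k=(x_{k+1}-x_k)/h_k$ and $v_0=v(0,0)$. Suppose that $v(t_k,\cdot)$ equals a constant $v_k$ near $x_k$ for $1\le k<n$. Then*

$$\underline\Lambda\ge2G(0,0)-2G(t_n,x_n)+\sum_{k<n}h_k\Big(|v_k|^2-\frac12|\beta_k+v_k|^2\Big). \tag{8}$$

*Proof.* Each $e^{S_j(t,X^\epsilon(t))/\epsilon}$ is a $P$-martingale, so
$$\mathbf E\big[e^{-g(X^\epsilon(T))/\epsilon}\,\big|\,\mathcal F_{t_n}\big]\ge e^{-G(t_n,X^\epsilon(t_n))/\epsilon}.$$
Let $Z_n$ be the density $dP/dQ$ on $\mathcal F_{t_n}$. By the conditional Jensen inequality under $Q$, the expectation in (4) is at least $\mathbf E[Z_ne^{-2G(t_n,X^\epsilon(t_n))/\epsilon}]$.

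Write this as an integral over the values of $X^\epsilon(t_1),\dots,X^\epsilon(t_n)$. Apart from a constant and a power of $\epsilon$, the integrand is $e^{f/\epsilon}$, where $f$ is continuous at $(x_1,\dots,x_n)$ and takes there the value
$$-2G(t_n,x_n)+\sum_{k<n}h_k\big(\tfrac12|v_k|^2-\langle v_k,\beta_k\rangle-\tfrac12|\beta_k|^2\big).$$
Restrict the integral to a small neighbourhood of that point, let $\epsilon\to0$, and then shrink the neighbourhood. The factor $(\Phi^\epsilon)^{-2}$ contributes $2G(0,0)$. □

### 3.2 One ridge

Take $g(x)=-K|x|$ on the line, with a uniform grid. Then $-G(t,x)=K|x|+(T-t)K^2/2$ and $v_0=\pm K$. Lemma 1 with $n=1$ and $\beta_0=-3v_0$ gives
$$\underline\Lambda\ge5K^2h-K^2h=4K^2h.$$
This is the lower bound in Theorem 3(a). The whole loss comes from one step taken against the control.

Table 1 compares this value with Theorem 2. For reference, Varadhan's lemma shows that direct Monte Carlo has loss $\sup_j(2c_j+T|p_j|^2)-2\sup_jc_j$, whose worst case is $K^2T$. In high dimension it takes six equally spaced solves per path to improve on that guarantee.

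| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $d=1$ | 4 | 2 | 1.333 | 1 | 0.8 | 0.667 |
| $d\ge N$ | 4 | 2.25 | 1.633 | 1.311 | 1.111 | 0.972 |

*Table 1: Worst loss over $\mathcal C_d(K)$ on the uniform grid, in units of $K^2T$.*

### 3.3 Two crossing ridges

We describe informally why the plane differs from the line. The proof is in Section 5.2.

A path with $\beta_k=-v_k$ hops back and forth across a ridge, and these steps leave the right side of (8) unchanged. Such a path is never on the ridge at a grid time. It can therefore overlook a second pair of planes, with a perpendicular ridge, whose score at the origin is higher by an amount of order $h$. Moving over to that pair increases (8) by an amount of order $h$.

One pair can overtake another only if its slopes are shorter, because scores decay at rate $|p|^2/2$. Gaining $h$ within a time $\tau$ requires a drop of order $h/\tau$ in $|p|^2$. Both the total time and the total drop are bounded. The best choice is $\tau\approx\sqrt h$, which allows about $h^{-1/2}$ changes of ridge and a total gain of order $\sqrt h$.

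## 4 Upper bounds on the loss

In this section we prove Theorem 1, Theorem 2(a) and (c), and the upper bound in Theorem 3(a). The argument has two steps.

1. We bound the loss by a deterministic variational problem.
2. We estimate that problem by comparing values of $G$ along a random subgrid.

The three upper bounds then come from three laws for the subgrid.

### 4.1 Step 1: a Laplace bound

For constants $C_0$ and $C_1$, define

$$A(t,x)=\big\{\sigma(x)^Tp:\ |p|\le C_0,\ \ G(t,y)\le G(t,x)-\langle p,y-x\rangle+C_1|y-x|^2\ \text{for all }y\big\}. \tag{9}$$

The following facts are standard (see [3]). We include the short proof.

**Lemma 2.** *Each $G(t,\cdot)$ is Lipschitz. Optimal controls exist and are continuous. The constants can be chosen so that $v(t,x)\in A(t,x)$ for $t<T$, and $A(T,x)\neq\emptyset$. In $\mathcal C_d(K)$ one may take $C_0=K$ and $C_1=0$.*

*Proof.* We have $|\varphi(T)-x|\le C(1+\|u\|_2)$. As $g$ is Lipschitz, every control that does no worse than $u=0$ satisfies $\|u\|_2\le C$. An optimal control exists by weak compactness.

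Fix an optimal $u$, with trajectory $\varphi$. Let $\psi_s(y)$ be the state reached at time $T$ from $(s,y)$ under $u$. By Gronwall's inequality, $D\psi_s$ and $D^2\psi_s$ are uniformly bounded. Assumption 2 provides $q$, of length at most the Lipschitz constant of $g$, such that
$$g(z)\le g(\varphi(T))-\langle q,z-\varphi(T)\rangle+C|z-\varphi(T)|^2\qquad\text{for all } z.$$
Such a majorant exists at every point, so $A(T,\cdot)$ is nonempty.

The control $u$ remains optimal if $g$ is replaced by this smooth majorant. The first variation gives
$$u(s)=\sigma(\varphi(s))^TD\psi_s(\varphi(s))^Tq,$$
which is continuous in $s$. Put $p=D\psi_t(x)^Tq$, so that $u(t)=\sigma(x)^Tp$. Then
$$G(t,y)-G(t,x)\le g(\psi_t(y))-g(\psi_t(x))\le-\langle p,y-x\rangle+C_1|y-x|^2.$$
The first inequality also gives the Lipschitz bound. In the model class, $D\psi_s=I$ and the majorant can be taken affine. □

For $w\in L^2([0,T])$, let $\varphi$ be the trajectory from $x_0$ with control $w$. Put $x_k=\varphi(t_k)$ and

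$$m_k=\frac12\int_0^{t_k}|w|^2ds+G(t_k,x_k),\qquad\ell_k(p)=\frac12\int_{t_k}^{t_{k+1}}|w-p|^2ds. \tag{10}$$

Given also $v_k\in A(t_k,x_k)$ for $0\le k\le N$, set

$$J=\sum_{k<N}\ell_k(v_k)-2(m_N-m_0). \tag{11}$$

**Lemma 3.** *We have $J\le C-\frac14\|w\|_2^2$, with $C$ independent of the grid and of $x_0$. Moreover $\overline\Lambda\le\sup J$, the supremum being over all $w$ and $(v_k)$. If the expectation in (4) is restricted to a closed set of paths, the supremum may be restricted to $\varphi$ in that set.*

*Proof.* Expanding the squares gives
$$J=2G(0,x_0)-2g(x_N)+\sum_{k<N}\Big(\frac{h_k}2|v_k|^2-\int_{t_k}^{t_{k+1}}\langle v_k,w\rangle\,ds\Big)-\frac12\|w\|_2^2.$$
The first claim follows, since $G(0,x_0)\le g(x_0)+C$, $|x_N-x_0|\le C(1+\|w\|_2)$, and the $v_k$ are bounded.

The expectation in (4) is at most $\mathbf E\,e^{F(X^\epsilon,\sqrt\epsilon W)/\epsilon}$, where
$$F(\varphi,\omega)=-2g(\varphi(T))+\sum_{k<N}\ \max_{a\in A(t_k,\varphi(t_k))}\Big\{\frac{h_k}2|a|^2-\langle a,\omega(t_{k+1})-\omega(t_k)\rangle\Big\}.$$
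The maps $A(t_k,\cdot)$ are bounded and have closed graphs, so $F$ is upper semicontinuous. It has at most linear growth. As $b$ and $\sigma$ are bounded, $\limsup_{\epsilon\to0}\epsilon\log\mathbf E\,e^{2F/\epsilon}<\infty$.

By the Freidlin–Wentzell theorem [5, Theorem 5.6.7], the pair $(X^\epsilon,\sqrt\epsilon W)$ satisfies a large deviation principle with a good rate function $I$. Here $I(\varphi,\omega)=\frac12\|w\|_2^2$ if $\dot\omega=w$ and $\varphi$ is the trajectory of $w$, and $I=\infty$ otherwise. For an upper semicontinuous functional with the moment bound above, the upper half of Varadhan's lemma [5, Lemmas 4.3.6 and 4.3.8] gives
$$\limsup_{\epsilon\to0}\epsilon\log\mathbf E\,e^{F/\epsilon}\le\sup(F-I).$$
Adding $2G(0,x_0)$ proves the second claim.

For the last claim, subtract a constant $n$ from $F$ outside the closed set. This preserves upper semicontinuity. Now let $n\to\infty$. □

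### 4.2 Step 2: verification along a random subgrid

From now on $w$ and $(v_k)$ are fixed. The next lemma bounds the growth of $m$ over an interval in terms of the control computed at the *end* of the interval.

**Lemma 4.** *There is a constant $C_2$, equal to zero in the model class, such that for $j<k$,*

$$m_k-m_j\ge\sum_{i=j}^{k-1}\ell_i(v_k)-C_2(t_k-t_j)\int_{t_j}^{t_k}(1+|w|^2)\,ds. \tag{12}$$

*Proof.* All integrals are over $[t_j,t_k]$. Write $v_k=\sigma(x_k)^Tp$ as in (9), and let $E=\int(1+|w|)$. Start from $(t_j,x_j)$, apply the constant control $v_k$, and let $y$ be the state reached at time $t_k$.

Both this trajectory and $\varphi$ stay within $CE$ of $x_k$. Therefore
$$|y-x_k|\le CE,\qquad\Big|y-x_k-\sigma(x_k)\int(v_k-w)\Big|\le CE^2.$$
Dynamic programming and (9) give
$$G(t_j,x_j)\le\frac12\int|v_k|^2+G(t_k,y)\le G(t_k,x_k)+\int\Big(\langle v_k,w\rangle-\frac12|v_k|^2\Big)+CE^2.$$
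This yields (12), because $E^2\le2(t_k-t_j)\int(1+|w|^2)$. In the model class $y-x_k=\int(v_k-w)$ and $C_1=0$, so there is no error term. □

Let $\Gamma$ be a random subset of $\{0,\dots,N\}$ containing $0$ and $N$. Its law may depend on $(v_k)$. For $i<N$, let $i^-\le i<i^+$ be the consecutive elements of $\Gamma$ around $i$. We write $\mathbb E$ for the average over $\Gamma$, and $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

**Lemma 5.** *For every such $\Gamma$,*

$$J\le\sum_{i<N}h_i\big(|v_i-\mathbb Ev_{i^+}|^2-\operatorname{Var}v_{i^+}\big)+2C_2\big(T+\|w\|_2^2\big)\max_i\mathbb E[t_{i^+}-t_{i^-}]. \tag{13}$$

*Proof.* Add (12) over consecutive pairs of elements of $\Gamma$ and average. This gives
$$m_N-m_0\ge\sum_{i<N}\mathbb E\,\ell_i(v_{i^+})-C_2\sum_{i<N}\mathbb E[t_{i^+}-t_{i^-}]\int_{t_i}^{t_{i+1}}(1+|w|^2)\,ds.$$
For vectors $w,a$ and a random vector $Y$ with mean $\mu$,

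$$\tfrac12|w-a|^2-\mathbb E|w-Y|^2=|a-\mu|^2-\operatorname{Var}Y-\tfrac12|w+a-2\mu|^2. \tag{14}$$

Apply this on the $i$th step with $a=v_i$ and $Y=v_{i^+}$. Drop the last square and substitute in (11). □

### 4.3 Three choices of the subgrid

The first two choices include each $k\in\{1,\dots,N-1\}$ independently, with probability $\theta_k$. We also choose a number $\theta_0\in[0,1]$, and define probability measures
$$\pi_N=\delta_{v_N},\qquad\pi_k=\theta_k\delta_{v_k}+(1-\theta_k)\pi_{k+1}\quad(0\le k<N).$$
Then $v_{k^+}$ has law $\pi_{k+1}$. Let $r_k^2$ be the variance of $\pi_k$, and let $D_k$ be the distance from $v_k$ to the mean of $\pi_{k+1}$. The sum in (13) equals $\sum_kh_k(D_k^2-r_{k+1}^2)$, and

$$r_N=0,\qquad r_k^2=(1-\theta_k)\big(r_{k+1}^2+\theta_kD_k^2\big). \tag{15}$$

*Proof of Theorem 1.* By Lemma 3, either $J\le0$ or $\|w\|_2\le C$. Assume the latter. Put $\tau=\sqrt{hT}\ge h$ and $\theta_k=h_k/\tau$. By (15),
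$$\theta_k(D_k^2-r_{k+1}^2)=r_k^2-r_{k+1}^2+\theta_k^2D_k^2.$$
Multiply by $\tau$ and sum. Since the $v_k$ are bounded,
$$\sum_kh_k(D_k^2-r_{k+1}^2)=\tau r_0^2+\frac1\tau\sum_kh_k^2D_k^2\le C\Big(\tau+\frac{hT}\tau\Big)=2C\tau.$$
For the error term in (13), we have
$$\mathbb E[t_{i^+}-t_{i+1}]=\tau\sum_{k=i+1}^{N-1}\theta_k\prod_{l=i+1}^k(1-\theta_l)\le\tau,\qquad\mathbb E[t_{i+1}-t_{i^-}]=\tau\sum_{k=0}^i\theta_k\prod_{l=k+1}^i(1-\theta_l)\le\tau.$$
Thus $J\le C\tau$, and Lemma 3 completes the proof. □

For Theorem 2 we need another description of $V_k$. Let $a_k,\dots,a_{N-1}$ range over nonnegative numbers, and write $r_i^2=\sum_{l\ge i}a_l^2$. Backward induction with $s=a_k/r_k$ shows that, for each fixed value of $r_k$,

$$\max\ \sum_{i\ge k}2h_ia_i(a_i+r_i)=V_kr_k^2. \tag{16}$$

*Proof of Theorem 2(a).* We choose the $\theta_k$ backward in time, each one to maximize the variance in (15).

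If $D_k\le r_{k+1}$, take $\theta_k=0$ and $a_k=0$. Then $r_k=r_{k+1}$. If $D_k>r_{k+1}$, take
$$\theta_k=\frac{D_k^2-r_{k+1}^2}{2D_k^2},\qquad a_k=\frac{D_k^2-r_{k+1}^2}{2D_k}.$$
Then (15) gives $r_k=(D_k^2+r_{k+1}^2)/(2D_k)$, and so $a_k+r_k=D_k$. In both cases,
$$r_k^2=r_{k+1}^2+a_k^2,\qquad D_k^2-r_{k+1}^2\le2a_k(a_k+r_k).$$
Since $C_2=0$, (13) and (16) give $J\le V_0r_0^2$. The measure $\pi_0$ is carried by the ball of radius $K$, so $r_0\le K$. □

*Proof of Theorem 2(c).* If $V_{k+1}\ge h_k$, the choice $s=h_k/V_{k+1}$ in (5) gives $V_k\ge V_{k+1}+h_k^2/V_{k+1}$. Otherwise $s=1$ gives $V_k\ge4h_k$. In both cases $V_k^2\ge V_{k+1}^2+2h_k^2$. Hence $V_0^2\ge2\sum_kh_k^2\ge2T^2/N$.

On the uniform grid, $V_{N-1}=4h=(2+z_1)h$. If $V_{k+1}=(2+z)h$ with $z\ge2$, the expression in (5) is $h(2+z+2s-zs^2)$. Its maximum is $h(2+z+1/z)$. This proves the formula for $V_0$.

Finally, $z_{n+1}^2=z_n^2+2+z_n^{-2}$. Thus $2n+1\le z_n^2\le3n+1$, and then $z_N^2=2N+O(\log N)$. For later use we note that $V_0\le4T/\sqrt N$ on the uniform grid. □

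*Proof of Theorem 3(a).* Put $\overline v_k=\max_{l\ge k}v_l$ and $\underline v_k=\min_{l\ge k}v_l$. With probability $1/2$ each, let
$$\Gamma=\{0\}\cup\{k:v_k=\overline v_k\}\qquad\text{or}\qquad\Gamma=\{0\}\cup\{k:v_k=\underline v_k\}.$$
Then $v_{i^+}$ equals $\overline v_{i+1}$ or $\underline v_{i+1}$, respectively. The $i$th bracket in (13) is therefore $(v_i-\overline v_{i+1})(v_i-\underline v_{i+1})$.

Let $\Delta_i=\overline v_i-\underline v_i\le2K$. The bracket is nonpositive if $\underline v_{i+1}\le v_i\le\overline v_{i+1}$, and it equals $\Delta_i(\Delta_i-\Delta_{i+1})$ otherwise. Hence $J\le2Kh\Delta_0\le4K^2h$. Section 3.2 gives the case of equality. □

**Remark 1.** Infrequent observation alone does not force a loss of order $N^{-1/2}$. In the model class on a uniform grid, let $\beta_k$ be the observed velocity on step $k$. Replace re-optimization by the Widrow–Hoff filter $U_0=0$, $U_{k+1}=(U_k+\beta_k)/2$. Its usual worst-case analysis [4] applies. Form $J$ with $w=\beta_k$ on step $k$, and with $\ell_k(U_k)$ in place of $\ell_k(v_k)$. Then (12), with $j=0$ and $k=N$, and (14) give
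$$J\le h\sum_{k<N}\big(|U_k-v_N|^2-2|U_{k+1}-v_N|^2\big)\le hK^2-h\sum_{k=1}^N(|U_k|-K)_+^2.$$
Since $R(\epsilon)\le(h/2\pi\epsilon)^{dN/2}\int e^{J/\epsilon}d\beta$, the loss of this filter is at most $K^2T/N$.

## 5 Lower bounds on the loss

### 5.1 The exact worst case

*Proof of Theorem 2(b).* By (16) and continuity, there are strictly positive $a_0,\dots,a_{N-1}$ such that, with $r_k^2=\sum_{l\ge k}a_l^2$,
$$r_0=K,\qquad\sum_k2h_ka_k(a_k+r_k)\ge K^2V_0-\delta/2.$$
Let $e_0,\dots,e_{N-1}$ be orthonormal vectors and let $\kappa>0$ be small. In (6), take
$$c_j=-j\kappa,\qquad p_j=r_je_j-\sum_{l<j}a_le_l\qquad(0\le j\le N),$$
where the term $r_Ne_N$ is zero. All slopes have length $K$. Consider the path from the origin with velocities
$$\beta_k=-(r_k+2a_k)e_k-\sum_{l<k}a_le_l.$$
Then
$$\langle p_j,\beta_k\rangle=\begin{cases}\sum_{l<k}a_l^2+a_k(r_k+2a_k),&j>k,\\[2pt] \sum_{l<k}a_l^2-r_k(r_k+2a_k),&j=k,\\[2pt] \sum_{l<j}a_l^2-r_ja_j,&j<k.\end{cases}$$
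The first value does not depend on $j$ and is strictly larger than the others. So $\langle p_j,x_k\rangle$ is the same for all $j\ge k$, and is strictly smaller for $j<k$. For small $\kappa$, plane $k$ therefore leads at $(t_k,x_k)$ for every $k$.

Apply Lemma 1 with $n=N$ and $v_k=p_k$. We have $G(0,0)=0$ and $\beta_k+p_k=-2\sum_{l\le k}a_le_l$. The two terms $K^2T$ in (8) cancel, leaving
$$\underline\Lambda\ge-2N\kappa+2\sum_kh_k\Big(\langle p_N,\beta_k\rangle-\sum_{l\le k}a_l^2\Big)=-2N\kappa+\sum_k2h_ka_k(a_k+r_k).$$
It remains to take $2N\kappa\le\delta/2$. □

### 5.2 The plane

Replacing $(t,x,g,\epsilon)$ by $(Tt,KTx,K^2Tg,K^2T\epsilon)$ turns a problem with $K=T=1$ into a general one. It multiplies losses and margins by $K^2T$. We therefore take $K=T=1$ and $h=1/N$.

Let $0=s_0<s_1<\dots\le1/2$ be a finite or infinite sequence. Put $\lambda_l=s_{l+1}-s_l$ and $\nu_l=\sqrt{1-s_l}$. Let $f_l=(1,0)$ for even $l$ and $f_l=(0,1)$ for odd $l$. For each $l$, take two planes with slopes $\pm\nu_lf_l$ and constant $-s_l^2/4$. Their scores are $\pm\nu_l\langle f_l,x\rangle+B_l(t)$, where

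$$B_l(t)=-\frac{s_l^2}4-\frac t2\nu_l^2,\qquad B_j(t)-B_l(t)=\frac{s_j-s_l}2\Big(t-\frac{s_j+s_l}2\Big). \tag{17}$$

**Lemma 6.** *If $L\ge1$ and $\lambda_0,\dots,\lambda_L\ge\sqrt h$, this problem has $\underline\Lambda\ge Lh/4$.*

*Proof.* We construct a path, identify the leading planes along it, and evaluate (8).

*The path.* Put $\tau_0=0$ and
$$\tau_{l+1}=\frac{s_l+s_{l+1}}2+\frac h{2\lambda_l}\qquad(0\le l\le L).$$
By (17), the increasing function $B_{l+1}-B_l$ equals $h/4$ at $\tau_{l+1}$. Our hypothesis gives $\tau_{l+1}\le s_{l+1}$ and $\sqrt h\le1/2$. Hence
$$\tau_{l+1}-\tau_l\ge\tau_{l+1}-s_l=\frac{\lambda_l}2+\frac h{2\lambda_l}\ge\sqrt h\ge2h.$$
Call $[\tau_l,\tau_{l+1})$ stage $l$. Each stage contains at least two grid times. Let $t_n$ be the first grid time in stage $L$.

By (7), $v(0,0)=\varsigma f_0$ for a sign $\varsigma$. For $0\le k\le n$, with $t_k$ in stage $l$, define $v_k=\varsigma(-1)^k\nu_lf_l$. Set $x_0=0$, and $x_k=hv_k/2$ for $k\ge1$.

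*The leading planes.* Let $1\le k<n$, with $t_k$ in stage $l\le L-1$. At $(t_k,x_k)$ the plane with slope $v_k$ has score $B_l+h\nu_l^2/2$. We compare it with the planes of each index $j$.

- For $j=l$, the other plane has score $B_l-h\nu_l^2/2$.
- For $j=l+1$, the linear term vanishes. The score is $B_{l+1}<B_l+h/4\le B_l+h\nu_l^2/2$.
- For $j\ge l+2$, the inequality $h\le\lambda_l\lambda_{l+1}$ gives $t_k<\tau_{l+1}\le(s_l+s_{l+2})/2$. So $B_j\le B_l$ by (17). The linear term is at most $h\nu_{l+2}\nu_l/2<h\nu_l^2/2$.
- For $j<l$, we have $t_k-(s_j+s_l)/2\ge h/(2\lambda_{l-1})\ge h$. So $B_l-B_j\ge h(s_l-s_j)/2$. The linear term exceeds $h\nu_l^2/2$ by at most $h\nu_l(\nu_j-\nu_l)/2\le h(s_l-s_j)/4$.

Thus the plane with slope $v_k$ leads, and Lemma 1 applies.

*The value.* We have $G(0,0)=B_0(0)=0$ and $-2G(t_n,x_n)\ge2B_L(t_n)+h\nu_L^2$.

Follow the quantity $2B_l(t_k)$, with $l$ the stage of $t_k$, from $k=0$ to $k=n$. Advancing time by one step at fixed $l$ lowers it by $h|v_k|^2$. Each of the $L$ changes of stage then raises it by at least $h/2$. Therefore
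$$2B_L(t_n)+h\sum_{k<n}|v_k|^2\ge\frac{Lh}2.$$

For $k\ge1$ we have $\beta_k+v_k=(v_k+v_{k+1})/2$. This vanishes inside a stage. At a change of stage the two vectors are orthogonal, so $\frac h2|\beta_k+v_k|^2\le h/4$. For $k=0$ we have $\beta_0+v_0=v_0/2$, which costs $h/8$. The right side of (8) is thus at least
$$\frac{Lh}2+h\nu_L^2-\frac{Lh}4-\frac h8\ge\frac{Lh}4.\qquad\square$$

*Proof of Theorem 3(b).* For $N\ge64$, take $L=\lfloor\sqrt N/2\rfloor-1\ge\sqrt N/4$, and $s_l=l/\sqrt N$ for $0\le l\le L+1$. Lemma 6 gives $\underline\Lambda\ge1/(16\sqrt N)$. For $N<64$, the example of Section 3.2 already gives $4/N\ge1/(16\sqrt N)$. □

*Proof of Theorem 3(c).* Take the infinite sequence with
$$\lambda_l=\frac\kappa{(l+2)\log^2(l+2)},$$
where $\kappa$ is chosen so that $\sum_l\lambda_l=1/2$. This defines one cost $g$, independent of $N$. Let $L=\lfloor\kappa\sqrt N/\log^2N\rfloor$. For large $N$ we have $L\ge1$ and $L+2\le\sqrt N$, so
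$$(L+2)\log^2(L+2)\le L\log^2N\le\kappa\sqrt N.$$
Hence $\lambda_0\ge\dots\ge\lambda_L\ge\sqrt h$, and Lemma 6 applies. □

## 6 Vanishing relative error

A margin makes it costly for a path to change the leading plane. The error vanishes when this cost exceeds the loss that can follow the change.

*Proof of Theorem 4(a).* In the notation (6), the margin condition reads $c_0\ge c_j+\eta$ for $j\ge1$. Let $\mathcal E$ be the closed set of paths along which $S_j\ge S_0$ for some $j\ge1$ at some grid time, including $T$.

Outside $\mathcal E$ every control equals $p_0$, and the weighted sample is exactly $e^{c_0/\epsilon}$. Since $e^{c_0/\epsilon}\le\Phi^\epsilon$, these paths contribute at most $1$ to $R(\epsilon)$. By Lemma 3, it is enough to show that $J$ is bounded by a negative constant on $\mathcal E$.

Take a path in $\mathcal E$ and let $t_k$ be the first such grid time. Then $k\ge1$, and $v_i=p_0$ for $i<k$. Choose $j\ge1$ with maximal score at $(t_k,x_k)$. For any plane $a$ and any $n$,
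$$\frac12\int_0^{t_n}|w|^2ds-S_a(t_n,x_n)=-c_a+\sum_{i<n}\ell_i(p_a).$$
Put $\Delta=c_0-c_j+\sum_{i<k-1}\ell_i(p_j)$, so that $\Delta\ge\eta$. The identity with $n=k$ gives
$$m_k-m_0=\Delta+\ell_{k-1}(p_j).$$
Plane $0$ leads at time $t_{k-1}$, so the identity with $n=k-1$ gives $\sum_{i<k-1}\ell_i(p_0)\le\Delta$. Using (14) with $Y=p_j$, we obtain
$$\sum_{i<k}\ell_i(v_i)-2(m_k-m_0)\le-\Delta+\ell_{k-1}(p_0)-2\ell_{k-1}(p_j)\le-\eta+4K^2h.$$

The proof of Theorem 2(a), applied to the grid $t_k,\dots,t_N$, bounds the rest of $J$:
$$\sum_{i\ge k}\ell_i(v_i)-2(m_N-m_k)\le K^2V_k\le K^2V_0\le\frac{4K^2T}{\sqrt N}.$$
Adding the two bounds gives $J\le-\eta+8K^2T/\sqrt N<0$. □

*Proof of Theorem 4(b).* Let $N\ge64$. Take the planes used for Theorem 3(b), with $K=T=1$, and the path of Lemma 6 with $\varsigma=1$. Add one plane with slope $(2,0)$ and constant
$$\eta\in\Big[\frac1{200\sqrt N},\ \frac1{100\sqrt N}\Big].$$
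Choose $\eta$ outside the finite set of values for which the new plane ties with the old maximal score at some $(t_k,x_k)$. The new problem lies in $\mathcal C_2(2)$ and has margin $\eta$. Lemma 1 still applies to the same path.

Along the path, the new score is at most $\eta+h-2t_k$. The old maximal score is at least $B_0(t_k)=-t_k/2$. The new plane can therefore lead only when $t_k\le\frac23(\eta+h)$. The steps that start at such times have total length at most $\eta+2h$.

The bracket in (8) equals $\frac12|v_k-\beta_k|^2-|\beta_k|^2$. On the old path $|v_k|,|\beta_k|\le1$, so changing $v_k$ lowers the bracket by at most $2$. Also, $G(0,0)$ decreases by $\eta$, and $G(t_n,x_n)$ does not increase. Hence
$$\underline\Lambda\ge\frac1{16\sqrt N}-4\eta-4h\ge\Big(\frac1{16}-\frac1{25}\Big)\frac1{\sqrt N}-\frac4N,$$
which is positive for large $N$. This problem has $K^2T=4$, so rescaling gives the stated margin. □
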